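\documentclass[aps,prx,reprint,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\Det}{\mathsf{Det}}
\newcommand{\Her}{\mathsf{Her}}
\newcommand{\ed}{\varepsilon_{\rm det}}
\newcommand{\eh}{\varepsilon_{\rm her}}
\newcommand{\Qc}{Q_{\rm c}}
\newcommand{\Qr}{Q_{\rm r}}

\begin{document}

\title{The Worst-Case Cost of an Imperfect Memory in Quantum Channel Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Protocols that learn a quantum channel with a constant number of memory qubits usually assume that these qubits are noiseless. We determine how many queries it costs to replace one finite-dimensional memory by another, in the worst case over all channel testing problems solvable with $T$ queries, when gates are noiseless and classical memory is free. For concatenated protocols there are two possibilities. Either the second memory simulates the first exactly, or $e^{\Theta(T)}$ queries are necessary and sufficient. In particular, a single ancilla qubit under any noise that does not break entanglement reduces the cost of some $n$-qubit testing problem from $2^{\Omega(n)}$ queries to $O(n)$. A third regime appears if the working qubits are reset after every query. The overhead of replacing a noiseless memory is then absent, $\exp(T^{1/2+o(1)})$, or $e^{\Theta(T)}$, and we give the exact criterion for each case. For one qubit at a fixed noise rate, the exponent is $\Theta(\sqrt T)$ under loss, $\Theta(\sqrt{T\log T})$ under relaxation, and $\Theta(T)$ under Pauli noise. The lower bounds hold for all adaptive strategies. They use specially constructed channels, which are not Pauli channels.
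\end{abstract}

\maketitle

\section{Introduction}

Quantum memory can exponentially reduce the number of experiments needed to learn a property of an $n$-qubit system~\cite{ACQ,CCHL,CZSJ}. The standard examples store about $n$ qubits. For Pauli channel estimation, Chen and Gong showed that logarithmically many ancillas already reduce the number of measurements exponentially, and they asked for other tasks in which a small memory has such an effect~\cite{CG}. Wang, Xiao, Li, Wu and Chen lowered the memory to $O(1)$ qubits with a weakly-driven quantum walk~\cite{Wang}. Both protocols keep a noiseless memory through exponentially many queries. Reference~\cite{Wang} therefore points to a trade-off among experimental cost, memory size and memory quality, and to learning tasks beyond Pauli channels.

Recent work treats particular tasks and particular memories. One qubit gives exponential advantages in sensing classical signals under an energy constraint, including signals correlated in time~\cite{Kannan}. It can also make the error in discriminating two fixed channels decay doubly exponentially~\cite{Vence}. With $\Theta(n)$ memory qubits, the advantage in identifying a hidden Pauli operator survives any loss rate below one~\cite{Loss}. That work leaves open whether every memory that preserves some entanglement gives an exponential advantage. A general question lies behind these results. If a problem can be solved with $T$ queries using a memory $\cN$, how many queries may be needed using a different memory $\cM$?

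Here we answer this question for the testing of an unknown, time-independent channel. For concatenated protocols, the answer covers every pair of finite-dimensional memories. Unless $\cM$ simulates $\cN$ exactly, some problem needs $e^{\Omega(T)}$ queries, and $e^{O(T)}$ always suffice (Theorem~\ref{thm:concat}). The separating protocol only exchanges one register with the memory and measures once, at the end. Thus a constant-size memory gives an exponential advantage in the total number of queries, although each stored state is kept for just one query.

The answer changes if the working qubits are prepared afresh for every query, as they are in Ref.~\cite{Wang}. The learner can then return to a classical checkpoint whenever a memory failure is announced. We use checkpoints to replace a noiseless qubit by a qubit with loss rate $\gamma$ at a cost exponential in $\sqrt{\gamma T}$, whereas postselection costs an exponential in $\gamma T$. We prove that this is optimal. More generally, every finite-dimensional replacement for a noiseless memory falls into one of three classes (Theorem~\ref{thm:reset}). For a noisy $\cN$ we locate the boundary between polynomial and exponential cost (Theorem~\ref{thm:noisy}). Loss, relaxation and Pauli noise turn out to obey three different laws (Theorem~\ref{thm:qubit}).

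The closest conceptual precursor is the resource theory of Rosset, Buscemi and Liang~\cite{RBL}. They introduced the simulation order on memories used here and characterized it by games with a referee. A gap in such a game is not yet a gap in query complexity, because an unknown channel keeps no record and can be queried again at will. We let the channel hand its record to the learner in encrypted form, and we prevent rewinding with Wiesner states~\cite{Wiesner,MVW}. Both ideas come from cryptography with stateless hardware~\cite{GISVW,BGZ,CGLZ}. Our algorithms build on wire cutting~\cite{Peng,Lowe} and probabilistic error cancellation~\cite{Temme}. Exponential lower bounds are known for specified classes of error mitigation strategies~\cite{Takagi,Quek}. Our bounds also cover learners that abandon the original protocol altogether.

\section{Problem Description and Computational Resources}
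\label{sec:problem}

A \emph{testing problem} consists of two disjoint sets $H_0$ and $H_1$ of channels on $n$ working qubits. The learner queries an unknown $\Lambda\in H_0\cup H_1$, and each query is an independent use of $\Lambda$. A protocol solves the problem if it names the correct set with probability at least $2/3$ for every such $\Lambda$. It has the following resources.
\begin{enumerate}
\item \textbf{Classical record.} Classical storage, randomness and computation are unlimited.
\item \textbf{Noiseless processing.} The learner may apply any quantum instrument with finitely many outcomes, chosen according to the record.
\item \textbf{One quantum memory.} A memory is a known channel $\cM$ between finite-dimensional spaces, describing one storage period. A noiseless $d$-level memory is $\id_d$, and $\id_1$ means no quantum memory.
\end{enumerate}

\begin{definition}[Concatenated protocol]
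A query applies $\Lambda\otimes\cM$ to the working qubits and the memory. No other quantum system is kept during a query. Between queries, an arbitrary instrument acts on both registers.
\end{definition}

\begin{definition}[Reset protocol]
A round contains one query, with arbitrary instruments and noiseless auxiliary systems. Its only quantum input is the memory, and so is its only quantum output. The channel $\cM$ acts between consecutive rounds.
\end{definition}

The first model is that of Ref.~\cite{CG}, with memory noise and a free classical record added. In the second, all quantum information that passes from one query to the next goes through the memory. The algorithm of Ref.~\cite{Wang} fits both.

Fix memories $\cN$ and $\cM$. Let $\Qc(T)$ be the least $m$ with the following property: every testing problem, on any number of qubits, that a concatenated protocol solves with memory $\cN$ and $T$ queries is solved by one with memory $\cM$ and $m$ queries. Define $\Qr(T)$ in the same way for reset protocols. Asymptotic notation refers to $T\to\infty$. Its constants may depend on the memories unless we say otherwise.

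Two sets of maps will determine these functions. Both consist of maps with the input and output spaces of $\cN$, and $d$ denotes the input dimension.

\begin{definition}[Deterministic and heralded simulation]
$\Det(\cM)$ is the set of channels $\sum_y\mathcal R_y\circ\cM\circ\mathcal I_y$, where $\{\mathcal I_y\}$ is an instrument and each $\mathcal R_y$ is a channel. $\Her(\cM)$ is the cone of finite sums of maps
\begin{equation}
\rho\mapsto B\,\cM(A\rho A^\dagger)B^\dagger .
\label{eq:filter}
\end{equation}
\end{definition}

A small positive multiple of any map in $\Her(\cM)$ can be implemented with one use of $\cM$ and a flag announcing success. The set $\Det(\cM)$ is convex and compact. Indeed, it consists of the trace-preserving elements in the convex hull of the compact family $\rho\mapsto\mathcal R(\cM(A\rho A^\dagger))$, where $\mathcal R$ is a channel and $\Tr A^\dagger A=d$.

For a completely positive map $\cE$ with Kraus operators $K$, put
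\begin{equation}
u(\cE)=\frac1d\sum_K\Tr K^\dagger K,\quad
F(\cE)=\frac1{d^2}\sum_K|\Tr K|^2 ,
\end{equation}
where $F$ is used only when $\cN=\id_d$. In that case $1-F/u$ is the entanglement infidelity conditioned on success. Let $\ed$ be its minimum over $\Det(\cM)$, and let $\eh\le\ed$ be its infimum over the nonzero maps in $\Her(\cM)$.

\section{Design Principles and Algorithmic Components}

Throughout, $\{\pi_\alpha,\psi_\alpha\}$ is a finite weighted $2$-design of pure states on $\mathbb C^d$:
\begin{equation}
\sum_\alpha\pi_\alpha\,\psi_\alpha\otimes\psi_\alpha=\frac{I+\mathrm{SWAP}}{d(d+1)} .
\label{eq:design}
\end{equation}
One exists by Carath\'eodory's theorem, and its states span the Hermitian operators. The symbol $\cD$ denotes the channel that replaces its input by the maximally mixed state.

\subsection{Signed Checkpoints}

Measuring $\{d\pi_\alpha\psi_\alpha\}$ and preparing the observed state gives the channel $\mathcal P(\rho)=(\rho+I\Tr\rho)/(d+1)$. Hence~\cite{Lowe}
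\begin{equation}
\id_d=(d+1)\mathcal P-d\,\cD .
\label{eq:cut}
\end{equation}
To \emph{cut} a storage period, apply $\mathcal P$ with probability $(d+1)/(2d+1)$ and $\cD$ otherwise. Multiply the final output by $2d+1$ in the first case and by $-(2d+1)$ in the second. By linearity, the expected output is that of perfect storage. After a cut the memory state is classically known, so a reset protocol can be restarted from that point as often as desired.

\begin{lemma}
\label{lem:sample}
Suppose a protocol solves a testing problem. Suppose also that, for every $\Lambda$, a routine makes at most $R$ queries in expectation and outputs a number in $[-W,W]$, $W\ge1$, whose mean is within $1/20$ of the probability that the protocol answers $H_1$. Then repeating the routine solves the problem with $O(RW^2)$ queries.
\end{lemma}

\begin{proof}
Compare the average of $\lceil500W^2\rceil$ runs with $1/2$. The mean is at least $7/60$ away from $1/2$, so Chebyshev's inequality bounds the error probability by $1/6$. Stopping after $6R\lceil500W^2\rceil$ queries adds at most $1/6$.
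\end{proof}

We also use twirling. Let $\cE$ be an implementable heralded map on $\mathbb C^d$, with $u(\cE)=p$ and infidelity $\eta$. Conjugating it by a random element of a unitary $2$-design turns it into $p\,\cC$, where
\begin{equation}
\cC=\lambda\,\id_d+(1-\lambda)\cD,\qquad 1-\lambda=\frac{\eta}{1-d^{-2}} .
\label{eq:twirl}
\end{equation}
The success probability is now $p$ for every input. Written as a mixture of Weyl unitaries, $\cC$ applies the identity with probability $1-\eta$.

\subsection{An Examiner Channel}
\label{sec:examiner}

For the lower bounds we build a channel that examines the learner's memory and reveals a secret bit $z$ if the memory passes. A single \emph{test} issues a probe $\psi_\alpha$, with $\alpha$ drawn from $\pi$. It later measures the returned system with $\{E_\alpha,I-E_\alpha\}$, and the first outcome is a pass. Put
\begin{equation}
a(\cE)=\sum_\alpha\pi_\alpha\Tr[E_\alpha\cE(\psi_\alpha)] .
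\end{equation}
We use two kinds of test. The \emph{fidelity test} has $E_\alpha=\psi_\alpha$, and Eq.~\eqref{eq:design} gives
\begin{equation}
a=\frac{dF+u}{d+1} .
\label{eq:fid}
\end{equation}
For the second kind, let $w$ be a real linear functional on Hermiticity-preserving maps. Since the $\psi_\alpha$ span, $w(\cE)=\sum_\alpha\pi_\alpha\Tr[O_\alpha\cE(\psi_\alpha)]$ for some Hermitian $O_\alpha$. Rescale $w$ so that $\|O_\alpha\|\le1$. The \emph{witness test} $E_\alpha=(I+O_\alpha)/2$ then has $a=(u+w)/2$.

The examiner runs $J$ tests, waits $L$ queries for each, and demands $h$ passes. Against a learner with $m$ queries we put $\ell=\lceil8\log_2m\rceil+20$. The working qubits form three registers: a \emph{ticket}, an $\ell$-qubit \emph{coin}, and a \emph{probe}. The probe register contains the input and output spaces of $\cN$. Before a test it is mapped into the output space by a fixed channel that acts as the identity there.

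The progress of an examination is recorded in a \emph{ledger} $(j,c,\alpha,x,v)$. Here $j\le JL$ counts steps, $c\le J$ counts passes, $\alpha$ labels the outstanding probe, $x\in\{0,1,+,-\}^\ell$ labels the outstanding coin, and $v$ is a validity bit. Let $\mathcal L$ be the set of ledgers. Four ticket strings are reserved, for $\mathsf{start}$, $\bot$ and the two values of $z$. We take the shortest ticket length that leaves at least $2^{2\ell+1}|\mathcal L|$ other strings. Let $\mathsf{Enc}$ be an injection from $\mathcal L\times\{0,1\}^\ell$ into these strings.

The channel $\Lambda_{\mathsf{Enc},z}$ measures the ticket in the computational basis. It draws a fresh label $\alpha'\sim\pi$, a uniform coin label $x'$ and a uniform $r\in\{0,1\}^\ell$, and continues as follows.
\begin{enumerate}
\item If the ticket is $\mathsf{start}$, the new ledger is $(0,0,\alpha',x',1)$.
\item If the ticket encodes a ledger with $j<JL$, measure the coin with $\{\ket x\!\bra x,I-\ket x\!\bra x\}$ and set $v=0$ on the second outcome. Increase $j$ by one and replace $x$ by $x'$. If $L$ divides the new $j$, test the probe register with $E_\alpha$, increase $c$ on a pass, and replace $\alpha$ by $\alpha'$.
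\item In both of these cases, the output ticket is $\mathsf{Enc}(\text{new ledger},r)$.
\item If the ticket encodes a \emph{winning} ledger, one with $j=JL$, $c\ge h$ and $v=1$, the output ticket is $z$. In all remaining cases it is $\bot$.
\end{enumerate}
The incoming coin and probe are always discarded and replaced by $\ket{x'}$ and $\psi_{\alpha'}$. The channel is therefore entanglement breaking. For reset protocols we omit the coin and keep $v=1$.

The \emph{examiner problem} has $H_z=\{\Lambda_{\mathsf{Enc},z}\}$, where $\mathsf{Enc}$ ranges over all injections. For fixed $\cN$ it uses $n=O(\log m+\log JL)$ qubits. A learner who follows one examination to the end makes $JL+2$ queries. Other learners may reuse old tickets and so explore a tree of examinations. The next two lemmas, proved in Appendix~\ref{app:exam}, limit what this achieves. In both,
\begin{equation}
\beta=\Pr[\mathrm{Bin}(J,f)\ge h].
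\end{equation}

\begin{lemma}
\label{lem:concat}
Use coins and $L=2$. Suppose $a(\cE)\le f$ for all $\cE\in\Det(\cM)$. If a concatenated protocol with memory $\cM$ solves the examiner problem in $m$ queries, then $m\beta\ge1/7$.
\end{lemma}

A \emph{heralded $L$-chain} is a map obtained as follows. Apply an instrument to the probe. Then, $L$ times in succession, apply $\cM$ followed by an instrument chosen from the earlier outcomes. No quantum system bypasses any use of $\cM$. Keep the unnormalized output on some set of outcome sequences. Heralded $1$-chains belong to $\Her(\cM)$.

\begin{lemma}
\label{lem:reset}
Use no coins. Suppose $a(\cE)\le f\,u(\cE)+\delta$ for all heralded $L$-chains, where $0\le f\le1$ and $\delta\ge0$. If a reset protocol with memory $\cM$ solves the examiner problem in $m$ queries, then $m\beta+Jm^3\delta\ge1/7$.
\end{lemma}

\subsection{Decay under Repeated Storage}

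To control long chains we follow a determinant along the Kraus operators. This is the $G$-concurrence of Ref.~\cite{Gour}, and the argument is related to the purification of quantum trajectories~\cite{MK}. For an operator $K$ with domain $\mathbb C^d$, let $G(K)=d\,\det(K^\dagger K)^{1/d}$. For a Kraus representation $\{M_b\}$ of $\cM$, let
\begin{equation}
q=\max_V\sum_b\det(V^\dagger M_b^\dagger M_bV)^{1/d}.
\end{equation}
The maximum is over isometries from $\mathbb C^d$ into the input of $\cM$, and $q=0$ if there are none.

\begin{lemma}
\label{lem:det}
Let $\cN=\id_d$ with $d\ge2$.

(i) Every heralded $L$-chain, expanded using the $M_b$, has $\sum_KG(K)\le d\,q^L$.

(ii) For the fidelity test, every such chain satisfies $a\le(1-\frac1{2d+2})u+q^L$.

(iii) If $\ed>0$, some Kraus representation has $q<1$.
\end{lemma}

\begin{proof}
(i) If $K$ has rank $d$, write $K=V|K|$ with $V$ an isometry. For any $X$, the arithmetic--geometric mean inequality gives
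\begin{align}
G(XK)&=G(K)\det(V^\dagger X^\dagger XV)^{1/d}\nonumber\\
&\le G(K)\Tr(V^\dagger X^\dagger XV)/d .
\label{eq:amgm}
\end{align}
If $K$ has smaller rank, $G(XK)=G(K)=0$. So $\sum_KG(K)$ starts at $d$, does not increase under instruments, and is multiplied by at most $q$ at each use of $\cM$.

(ii) Let $s$ be the least singular value of $K$ and $S$ the sum of the others. Then $S^2\le(d-1)\Tr K^\dagger K$ and $s^2\le G(K)/d$. Hence
\begin{align*}
|\Tr K|^2&\le(1+\tfrac1{2d})S^2+(1+2d)s^2\\
&\le(d-\tfrac12)\Tr K^\dagger K+\tfrac{2d+1}{d}G(K).
\end{align*}
Sum over $K$, and use (i), Eq.~\eqref{eq:fid} and $2d+1\le d(d+1)$.

(iii) If there are $N$ operators $M_b$, then the operators $(M_b+i^kM_{b'})/\sqrt{8N}$, over all $b,b'$ and $k=0,\dots,3$, also represent $\cM$. Suppose this representation has $q=1$. Then Eq.~\eqref{eq:amgm} is an equality for some $V$ and all its operators $X$, so every $V^\dagger X^\dagger XV$ is a multiple of $I$. By polarization, so is every $V^\dagger M_b^\dagger M_{b'}V$. These are the Knill--Laflamme conditions~\cite{KL}, under which some channel inverts $\cM(V\cdot V^\dagger)$ exactly. Thus $\ed=0$.
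\end{proof}

\section{Algorithms and Performance Analysis}

Cutting every storage period, and applying $\cN$ noiselessly afterwards, removes the memory altogether. By Lemma~\ref{lem:sample},
\begin{equation}
\Qc(T),\ \Qr(T)=O\big(T(2d+1)^{2T}\big)
\label{eq:general}
\end{equation}
for every pair of memories. We now determine when this exponential growth is unavoidable.

\subsection{Concatenated Protocols}

\begin{theorem}
\label{thm:concat}
Let $\cN$ and $\cM$ be any finite-dimensional memories.

(a) If $\cN\in\Det(\cM)$, then $\Qc(T)\le T$.

(b) Otherwise $\Qc(T)=e^{\Theta(T)}$. The lower bound holds for entanglement-breaking channels on $n=\Theta(T)$ qubits, and the protocol that tests them with memory $\cN$ makes a single measurement.

(c) If $\cN=\id_d$ with $d\ge2$, and $\ed\le1/4$, then
\begin{equation}
\Omega\big(e^{\ed T/3}\big)\le\Qc(T)\le O\big(Te^{8\ed T}\big),
\end{equation}
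with absolute constants. The lower bound holds for every value of $\ed$.
\end{theorem}

\begin{proof}
For (a), substitute the simulation for each use of $\cN$.

For (b), separate $\cN$ from the compact convex set $\Det(\cM)$ by a linear functional. The associated witness test has
\[
f_1:=a(\cN)>f:=\max_{\cE\in\Det(\cM)}a(\cE).
\]
Take the examiner with coins, $L=2$, $J=\lfloor T/2\rfloor-1$ and $h=\lceil(f+f_1)J/2\rceil$.

The learner with memory $\cN$ begins with $\mathsf{start}$ and passes each ticket and coin directly into the next query. It moves each probe that will be tested into the memory, keeps it there for one query, and moves it back. At the end it measures the ticket. All coin checks succeed, and the tests pass independently with probability $f_1$. By Hoeffding's inequality, both its failure probability and $\beta$ are at most $e^{-J(f_1-f)^2/2}$. Lemma~\ref{lem:concat} now excludes $m=\lfloor e^{J(f_1-f)^2/2}/8\rfloor$ queries with memory $\cM$. For this $m$ we have $n=\Theta(T)$. The upper bound is Eq.~\eqref{eq:general}.

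For the lower bound in (c), use the fidelity test and $h=J$. A noiseless memory always wins. By Eq.~\eqref{eq:fid} we may take $f=1-\ed d/(d+1)\le e^{-2\ed/3}$, and $\beta=f^J$. For the upper bound, twirl an optimal element of $\Det(\cM)$ to obtain $\cC$ as in Eq.~\eqref{eq:twirl}. Then $1-\lambda\le4\ed/3\le1/3$ and
\[
\id_d=\lambda^{-1}\cC-(\lambda^{-1}-1)\cD .
\]
Sampling this identity in each period multiplies the weight by $2/\lambda-1\le1+4\ed$. Apply Lemma~\ref{lem:sample} with $R=T$ and $W=e^{4\ed T}$.
\end{proof}

The set $\Det(\id_1)$ consists exactly of the entanglement-breaking channels. So every other memory gives an advantage of $O(n)$ versus $2^{\Omega(n)}$ queries over all ancilla-free concatenated protocols. This answers the question of Ref.~\cite{Loss} when the task may be chosen, though not for the Pauli task studied there. Likewise, $d$ noiseless levels are exponentially stronger than $d-1$, since Kraus operators of rank below $d$ cannot represent $\id_d$.

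\subsection{Reset Protocols}

Consider a $T$-query reset protocol with memory $\id_d$, and a heralded map $p\,\cC$ as in Eq.~\eqref{eq:twirl}. The following routine simulates the protocol.

\medskip
\noindent\textbf{Algorithm 1: Storage with signed checkpoints}
\begin{enumerate}
\item Divide the rounds into consecutive blocks of length $L$, the last of which may be shorter.
\item Cut each storage period between two blocks. Save the classical record and the description of the prepared state.
\item Inside a block, use the heralded map for storage. If it reports failure, erase the record of this block and restart it from the saved data.
\item Output the protocol's answer, $0$ or $1$, times the weights of the cuts.
\end{enumerate}

For a block with $b$ internal storage periods, the unnormalized state on success is $p^b$ times the state produced with memory $\cC$. Attempts are independent, so the accepted one has exactly the law of a block run with $\cC$. The mean output therefore differs from the ideal one by at most $T\eta$. The expected number of queries is at most $Tp^{-(L-1)}$, and the weight is at most $(2d+1)^{T/L}$. Choose $L=\lceil\sqrt{T/\ln(1/p)}\,\rceil$, or a single block if $p=1$. Whenever $\eta\le1/(20T)$, Lemma~\ref{lem:sample} gives
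\begin{equation}
\Qr(T)\le O(T)\exp\!\Big(C_d\sqrt{T\ln(1/p)}\Big),
\label{eq:checkpoint}
\end{equation}
where $C_d=1+2\ln(2d+1)$.

\begin{theorem}
\label{thm:reset}
Let $\cN=\id_d$ with $d\ge2$, and let $\cM$ be any finite-dimensional memory.

(a) If $\ed=0$, then $\Qr(T)\le T$.

(b) If $\ed>0$ and $\eh=0$, then
\begin{equation}
\Omega(\sqrt T)\le\ln\Qr(T)\le O(\sqrt{T\ln T}).
\end{equation}
If the infimum defining $\eh$ is attained, then $\ln\Qr(T)=\Theta(\sqrt T)$.

(c) If $\eh>0$, then $\ln\Qr(T)=\Theta(T)$.
\end{theorem}

\begin{proof}
Part (a) is substitution. Both lower bounds use the examiner without coins, the fidelity test and $h=J$. A learner with a noiseless memory keeps the ticket in its record and the probe in its memory, and always wins.

For (c), take $L=1$ and $J=T-2$. By Eq.~\eqref{eq:fid}, Lemma~\ref{lem:reset} applies with $\delta=0$ and $f=e^{-2\eh/3}$. Thus
\begin{equation}
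\Qr(T)\ge\tfrac17e^{2\eh(T-2)/3},
\label{eq:unheralded}
\end{equation}
and Eq.~\eqref{eq:general} gives the upper bound.

For the lower bound in (b), take $q<1$ from Lemma~\ref{lem:det}. Put $y=\sqrt{(1-q)T}$, $L=\lceil T/y\rceil$ and $J=\lfloor y/4\rfloor$. For $y\ge4$ we have $JL+2\le T$ and $q^L\le e^{-y}$. Lemmas~\ref{lem:reset} and~\ref{lem:det}(ii) show that $m=\Qr(T)$ satisfies
\[
m\big(1-\tfrac1{2d+2}\big)^J+Jm^3e^{-y}\ge\tfrac17 .
\]
Hence, with constants depending only on $d$,
\begin{equation}
\ln\Qr(T)\ge\Omega\big(\sqrt{(1-q)T}\big)-O(1).
\label{eq:sqrt}
\end{equation}

If the infimum is attained, Eq.~\eqref{eq:checkpoint} applies with $\eta=0$ and constant $p$. In general, let $p(\eta)$ be the maximum of $u$ over the maps~\eqref{eq:filter} with $\|A\|,\|B\|\le1$ and $u-F\le\eta u$. The infidelity of a sum is an average of the infidelities of its terms, so $\eh=0$ implies $p(\eta)>0$ for all $\eta>0$. The function $p$ is semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function of one real variable grows at most polynomially at infinity~\cite{BCR}. Applied to $T\mapsto1/p(1/(20T))$, this gives $\ln(1/p)=O(\ln T)$ in Eq.~\eqref{eq:checkpoint}.
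\end{proof}

When $\cN$ is itself noisy, its noise can supply checkpoints without any weight.

\begin{theorem}
\label{thm:noisy}
Let $\cN$ and $\cM$ be finite-dimensional memories. If $\cN$ lies in the interior of $\Her(\cM)$, within the space of Hermiticity-preserving maps, then $\Qr(T)\le T^{O(1)}$. If $\cN$ lies outside its closure, then $\Qr(T)=e^{\Theta(T)}$.
\end{theorem}

\begin{proof}
In the first case, $\cN=(1-\mu)\cN'+\mu\cD$ for some $\mu>0$ and some channel $\cN'\in\Her(\cM)$. A multiple $p\,\cN'$ can be implemented with a success flag. Mark each storage period independently with probability $\mu$. Apply $\cD$ in the marked periods, use them as checkpoints, and repeat each intervening block until it succeeds. With probability at least $19/20$ there are no $\lceil\mu^{-1}\ln(20T)\rceil$ consecutive unmarked periods. Otherwise output $0$. Lemma~\ref{lem:sample} applies with $W=1$ and $R=T^{O(1)}$.

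In the second case, some functional has $w(\cN)>0$ and $w\le0$ on $\Her(\cM)$. Its witness test has $f_1=a(\cN)>1/2$, while $a\le u/2$ on heralded $1$-chains. Take $L=1$, $J=T-2$ and $h=\lceil(f_1+\frac12)J/2\rceil$. Hoeffding's inequality shows that memory $\cN$ wins with probability $1-e^{-\Omega(T)}$ and that $\beta=e^{-\Omega(T)}$ for $f=1/2$. Apply Lemma~\ref{lem:reset} with $\delta=0$, and Eq.~\eqref{eq:general}.
\end{proof}

\section{Loss, Relaxation and Pauli Noise}
\label{sec:qubit}

We now replace one noiseless qubit, such as the pointer of a weakly-driven walk, by one noisy qubit. \emph{Loss} replaces the qubit by an orthogonal flag with probability $\gamma$. \emph{Relaxation} has Kraus operators $M_0=\mathrm{diag}(1,\sqrt{1-\gamma})$ and $M_1=\sqrt\gamma\ket0\!\bra1$. \emph{Pauli noise} applies nontrivial Pauli operators with total probability $\gamma$, and includes dephasing and depolarization.

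\begin{theorem}
\label{thm:qubit}
For $\cN=\id_2$ and $0<\gamma\le1/4$, the following estimates hold up to an additive $O(\ln T)$.
\begin{center}
\begin{tabular}{lcc}
\toprule
$\cM$ & $\ln\Qc(T)$ & $\ln\Qr(T)$\\
\midrule
Loss & $\Theta(\gamma T)$ & $\Theta(\sqrt{\gamma T})$\\
Relaxation & $\Theta(\gamma T)$ & $\Theta(\sqrt{T\ln T})$\\
Pauli noise & $\Theta(\gamma T)$ & $\Theta(\gamma T)$\\
\bottomrule
\end{tabular}
\end{center}
The entry $\Theta(\sqrt{T\ln T})$ is for fixed $\gamma$. All other constants are absolute.
\end{theorem}

\begin{proof}
A $2\times2$ matrix satisfies $|\Tr K|^2\le\Tr K^\dagger K+G(K)$, so
\begin{equation}
F\le\frac u2+\frac14\sum_KG(K).
\label{eq:qubit}
\end{equation}
Lemma~\ref{lem:det}(i) then gives $\ed\ge(1-q)/2$. Loss has $q=1-\gamma$ and relaxation has $q=\sqrt{1-\gamma}$, so $\ed\ge\gamma/4$ for both. Storage without encoding shows $\ed\le\gamma$ for all three memories.

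Filtering does not improve Pauli noise, as is known for Bell-diagonal states~\cite{KLM}. To see this, write $\cM$ as $(1-2\gamma)\id_2$ plus a mixture of complete dephasings, whose Kraus operators have rank one. The map~\eqref{eq:filter} then has $\sum_KG(K)=2(1-2\gamma)|\det BA|$. Computing $u$ from the Pauli Kraus operators gives $u\ge|\det BA|$. Equation~\eqref{eq:qubit} yields $F\le(1-\gamma)u$, so $\eh=\ed=\gamma$.

The entries for $\Qc$ now follow from Theorem~\ref{thm:concat}(c). The upper bound proved there also works for reset protocols, and with Eq.~\eqref{eq:unheralded} it settles Pauli noise. For loss, use Eq.~\eqref{eq:sqrt}, and Eq.~\eqref{eq:checkpoint} with $p=1-\gamma$ and $\eta=0$.

For relaxation, use a partial measurement and its reversal~\cite{KK}: $A=\mathrm{diag}(1,\theta)$ and $B=\mathrm{diag}(\theta q,1)$. Then $BM_0A=\theta qI$ and $BM_1A=\theta^2q\sqrt\gamma\ket0\!\bra1$. Hence $p\ge\theta^2q^2$ and $\eta\le\gamma\theta^2/2$. Taking $\theta^2=1/(10T)$ in Eq.~\eqref{eq:checkpoint} gives the upper bound. The matching lower bound is proved in Appendix~\ref{app:damping}.
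\end{proof}

Thus both ends of the range in Theorem~\ref{thm:reset}(b) occur. The same estimates relate the number of memory qubits to their quality. For $k$ independently lossy qubits, $q\le1-\gamma^k$ and so $\ed\ge\gamma^k/2$. By Theorem~\ref{thm:concat}(c), they can replace one noiseless qubit in all concatenated protocols at polynomial cost only if $\gamma^k=O(\ln T/T)$.

\section{Discussion and Outlook}

For concatenated protocols, every shortcoming of a memory is exponentially expensive in some testing problem. When the memory being replaced is noiseless, the relevant time scale is $1/\ed$ queries. For reset protocols it also matters whether failures can be announced, since announced failures lower the exponent from $T$ to about $\sqrt T$. Algorithm~1 obtains this saving for every reset protocol with a fixed noiseless memory, without knowledge of the channel.

The lower bounds are worst-case statements. Examiner channels are specified by exponentially large tables, and they give no new lower bound for Pauli channel estimation. It would be useful to find natural noise models with the same behavior. Two questions about reset protocols also remain. Theorem~\ref{thm:noisy} does not treat a noisy $\cN$ on the boundary of $\Her(\cM)$, and we do not know whether any memory has an exponent strictly between $\sqrt T$ and $\sqrt{T\ln T}$.

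\appendix

\section{Analysis of the Examiner Channel}
\label{app:exam}

\subsection{Reduction to a Silent Process}

Draw $z$ and $\mathsf{Enc}$ uniformly. Because tickets are measured, $\mathsf{Enc}$ is accessed classically and can be sampled one entry at a time. Call a run \emph{irregular} if two queries draw the same $r$, or if the learner submits a string in the image of $\mathsf{Enc}$ that was never issued. The first event has probability at most $m^22^{-\ell}$. At most $2m$ strings are ever seen, so at least $2^{2\ell}|\mathcal L|$ remain unseen. The second event therefore has probability at most $2^{-\ell}$ per query.

Until the run becomes irregular, each new ticket is uniform among the unseen, unreserved strings, whatever its ledger. Define the \emph{silent process} by drawing tickets in this way and keeping their ledgers in a private table. It answers $\bot$ to every unissued ticket other than $\mathsf{start}$, and to every ticket with $j=JL$. The real and silent processes agree until the run becomes irregular or a winning ticket is submitted. The silent process does not depend on $z$. If $P_{\rm win}$ is the probability that it issues a winning ticket, a protocol that solves the problem must satisfy
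\begin{equation}
\tfrac23\le\tfrac12+P_{\rm win}+2m^22^{-\ell}.
\label{eq:win}
\end{equation}

From now on we work in the silent process. Issued tickets are the nodes of a forest. The parent of a node is the ticket submitted to obtain it, and its depth is $j$. The \emph{transcript}, consisting of the learner's record and all submitted and issued tickets, determines this forest. Coin checks and probe tests affect only the entries $c$ and $v$, on which nothing received by the learner depends. Any of these measurements can therefore be postponed or omitted without changing the distribution of the transcript.

\subsection{Proof of Lemma~\ref{lem:concat}}

We use the following theorem~\cite{MVW}. If $x\in\{0,1,+,-\}^\ell$ is uniform and a fixed channel maps $\ket x$ to two registers, then both pass the projection onto $\ket x$ with probability at most $(3/4)^\ell$.

Fix queries $t<t'<t''$, and let $x$ label the coin issued at $t$. With all checks against this label omitted, the process maps that coin to the coins submitted at $t'$ and $t''$ by a channel independent of $x$. So, except with probability $m^3(3/4)^\ell$, no node has two children whose coin checks both succeed.

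Fix a query $\tau$. If it creates a root, call that root $\nu_0$. Let $\nu_{j+1}$ be the first child of $\nu_j$ whose coin check succeeds. Outside the exceptional event, every winning node lies on one of these at most $m$ paths. Let $X_s$ be the result of the test made when $\nu_{2s}$ is created, with $X_s=0$ if that node never appears.

Suppose query $t$ creates $\nu_{2s-2}$. Condition on all classical data through that query, except the new label $\alpha$. This fixes $X_1,\dots,X_{s-1}$. The label has law $\pi$, and among the quantum systems only the new probe depends on it. Run the rest of the process with all tests against this label omitted. Stop when $\nu_{2s}$ is created and output the submitted probe, or output a fixed state if this never happens. The stopping rule uses only tickets and coin checks, so it defines a channel $\cE$ independent of $\alpha$.

The node $\nu_{2s}$ cannot appear before query $t+2$. During query $t+1$ the working qubits are measured or discarded, so only the memory carries quantum information across it. The operations before that use of $\cM$, together with the examiner's measurements, form an instrument. The later operations form a channel that depends on its outcome. Hence $\cE\in\Det(\cM)$, and
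\[
\Pr[X_s=1\mid X_1,\dots,X_{s-1}]\le f .
\]
This also holds if the process ends too early, since then $X_s=0$. Thus $\sum_sX_s$ is stochastically dominated by $\mathrm{Bin}(J,f)$, and $P_{\rm win}\le m\beta+m^3(3/4)^\ell$. Our choice of $\ell$ gives $m^3(3/4)^\ell+2m^22^{-\ell}<0.01$. Equation~\eqref{eq:win} completes the proof.

\subsection{Proof of Lemma~\ref{lem:reset}}

Fix a query $\tau$, and let $\mathsf A$ be the event that it creates a node of depth $JL$. On $\mathsf A$, let $t_0<\dots<t_J=\tau$ be the creation times of the nodes of depths $0,L,\dots,JL$ on the path to it. Let $X_s$ be the test result at $t_s$, and put $c_s=X_1+\dots+X_s$. Define
\[
g_s(c)=\Pr[c+\mathrm{Bin}(J-s,f)\ge h].
\]
Then
\begin{equation}
g_s(c_s)-g_{s-1}(c_{s-1})=\Delta_s\,(X_s-f),
\label{eq:increment}
\end{equation}
where $\Delta_s=g_s(c_{s-1}+1)-g_s(c_{s-1})\in[0,1]$.

Fix $t$ and $t'\ge t+L$, and let $\mathsf H$ be the event that $\mathsf A$ holds with $t_{s-1}=t$ and $t_s=t'$. This event depends only on the transcript, although it may depend on the part after $t'$. Condition on all classical data through query $t$, except the new label $\alpha$. On $\mathsf H$ these data determine $\Delta_s$.

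Omit all tests against this label. Set aside the probe submitted at $t'$, run the process to its end, and keep the outcomes in $\mathsf H$. At least $L$ uses of $\cM$ separate the two queries, and nothing quantum bypasses them. Everything after the $L$th use can be regarded as one instrument. The resulting map $\cE$ is therefore a heralded $L$-chain. Under our conditioning,
\[
\mathbb E\big[\mathbf 1_{\mathsf H}(X_s-f)\big]=a(\cE)-f\,u(\cE)\le\delta .
\]
Multiply by $\Delta_s$, remove the conditioning, and sum Eq.~\eqref{eq:increment} over $t$, $t'$ and $s$. This gives
\[
\Pr[\mathsf A,\ c_J\ge h]\le g_0(0)+Jm^2\delta=\beta+Jm^2\delta .
\]
A union bound over $\tau$, together with Eq.~\eqref{eq:win}, proves the lemma.

\section{The Lower Bound for Relaxation}
\label{app:damping}

Fix $\gamma$ and put $q=\sqrt{1-\gamma}$. Use the examiner without coins, the fidelity test, $L=1$ and $h=J=SN$. We group the tests along a path into $S$ stages of $N$ tests. The aim is to show that a learner can be nearly certain of a whole stage only on an event of probability at most $mN^{-\Omega(N)}$.

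\subsection{A Nearly Perfect Stage}

Fix times $t_0<\dots<t_N$. Put $b_s=t_s-t_{s-1}-1$ and $b=\sum_sb_s$. Condition on all classical data through query $t_0$, except its new label. Let $\mathsf H$ be a transcript event on which the nodes created at these times form a path. We claim that, for $N$ large in terms of $\gamma$,
\begin{equation}
\Pr[\mathsf H,\ \text{all $N$ tests pass}]\le0.999\Pr[\mathsf H]+\delta_b,
\label{eq:stage}
\end{equation}
where
\[
\delta_b=\min\Big\{2\Big(\frac{96e}{\gamma N}\Big)^{N/8},\ 3\cdot2^Nq^{b/2}\Big\}.
\]
It suffices to prove $\Pr[\mathsf H]\le\delta_b$ when the passing probability conditioned on $\mathsf H$ exceeds $0.999$.

Replace the probe issued at $t_{s-1}$ by half of a Bell state $\Phi$, and keep the other half $R_s$. Measuring $R_s$ with $\{2\pi_\alpha\bar\psi_\alpha\}$ recovers the original process. Keep the probe $B_s$ submitted at $t_s$, and omit all tests. By Eq.~\eqref{eq:design}, test $s$ has acceptance operator $\Phi+(I-\Phi)/3$ on $R_sB_s$.

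Also keep the environment qubit $Y_s$ of the last use of $\cM$ before query $t_s$. Refine everything else into classical data $Z$. That is, decompose the learner's state at $t_0$ into pure states, record all other probe labels, and record a Kraus index for every instrument, every discarded register and every other use of $\cM$. For $\cM$ use the operators $M_0,M_1$. We call this the \emph{true process}.

The tensor product of the acceptance operators is at most $\Phi^{\otimes N}+(I-\Phi^{\otimes N})/3$. Conditioned on $\mathsf H$, the pairs $R_sB_s$ therefore have overlap at least $1-0.0015$ with $\Phi^{\otimes N}$. Projecting onto that state changes the joint state by trace distance at most $\sqrt{0.0015}<0.04$. So the conditional state is within $0.04$ of an \emph{ideal state}
\begin{equation}
\Phi^{\otimes N}\otimes\sigma_{ZY_1\cdots Y_N}.
\end{equation}
We construct events that are likely in the ideal state and very unlikely in the true process.

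\subsection{Two Auxiliary Measurements}

We measure the triples $R_sY_sB_s$ in order. Each triple undergoes one of two checks and is then measured in a fixed basis. In the true process these measurements can be made as soon as the systems exist, because the learner never touches them again.

Condition on the outcomes for the earlier triples, and on the part of $Z$ that precedes the use of $\cM$ producing $Y_s$. In the true process, $R_s$ and the memory are then in a known pure state
\[
\ket\xi\ket0+\ket\zeta\ket1 .
\]
For histories of probability zero, choose this state arbitrarily. Let $\lambda_s$ be the smaller eigenvalue of its reduced density matrices. Note that $\lambda_s\le\|\zeta\|^2$.

The \emph{eigenvector check} measures $R_s$ in its eigenbasis, and records a \emph{hit} on the eigenvector belonging to $\lambda_s$. A hit has conditional probability $\lambda_s$ in the true process and $1/2$ in the ideal state.

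The \emph{support check} uses the fact that, in the true process, the state of $R_sY_s$ is supported on
\[
\mathrm{span}\big\{\ket\zeta\ket0,\ \ket\xi\ket0+\sqrt\gamma\ket\zeta\ket1\big\}.
\]
It raises an \emph{alarm} on the orthogonal complement, whose projector we call $\Pi$. The true process never raises an alarm. If $\zeta\ne0$, let $\hat\zeta=\zeta/\|\zeta\|$, let $\chi$ be a unit vector orthogonal to it, and put $\kappa=\braket{\chi|\xi}$. The complement is spanned by the orthogonal vectors
\[
\ket\chi\ket1,\qquad
\sqrt\gamma\,\|\zeta\|\ket\chi\ket0-\bar\kappa\,|\hat\zeta\rangle\ket1 .
\]
The second has norm at most one, so $\Tr_{R_s}\Pi\ge\gamma\|\zeta\|^2I$. In the ideal state, $R_s$ is maximally mixed and independent of $Y_s$, given $Z$ and the earlier outcomes. An alarm therefore has conditional probability at least $\gamma\lambda_s/2$. If $\zeta=0$, this bound is trivial.

\emph{First bound.} Choose between the two checks by a fair coin for each $s$. Let $\Sigma=\sum_s\lambda_s$, and let $k$ be the number of hits. In the ideal state, $\mathbf 1[\text{no alarm so far}]\exp(\frac\gamma4\sum_{i\le s}\lambda_i)$ is a supermartingale. Hence
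\[
\Pr[\text{no alarm},\ \Sigma>12/\gamma]\le e^{-3}.
\]
Moreover $k\sim\mathrm{Bin}(N,1/4)$. For large $N$, the event
\[
\{\text{alarm}\}\cup\{\Sigma\le12/\gamma,\ k\ge N/8\}
\]
thus has ideal probability at least $0.85$. Its true probability conditioned on $\mathsf H$ is at least $0.8$.

In the true process, for any $y\ge1$, the running value of $y^ke^{-y\Sigma}$ is a supermartingale. Taking $y=\gamma N/96$ shows that the same event has true probability at most $(96e/(\gamma N))^{N/8}$. This proves the first bound on $\Pr[\mathsf H]$.

\emph{Second bound.} Now always use the eigenvector check. Condition on the history up to the issue of probe $s$. The $b_s$ uses of $\cM$ that precede the one producing $Y_s$ give Kraus operators $K$ from the probe to the memory. The branch $K$ has probability $\Tr K^\dagger K/2$, and on it
\[
\lambda_s\le\sqrt{\lambda_s(1-\lambda_s)}=\frac{G(K)}{2\Tr K^\dagger K}.
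\]
By Lemma~\ref{lem:det}(i), a hit has conditional probability at most $q^{b_s}$ in the true process. A union bound over the possible sets of hits gives
\[
\Pr\Big[\sum_{s\text{ a hit}}b_s\ge b/2\Big]\le2^Nq^{b/2}.
\]
In the ideal state the hits are independent fair bits, so this event has probability at least $1/2$. Its true probability conditioned on $\mathsf H$ is at least $0.46$. This proves the second bound, and with it Eq.~\eqref{eq:stage}.

\subsection{Summation over Stages}

Bound the minimum in $\delta_b$ by the geometric mean of its two terms. Summing over $t_0\le m$ and all $b_1,\dots,b_N\ge0$ gives at most
\[
\sqrt6\,m\left[\Big(\frac{96e}{\gamma N}\Big)^{1/16}\frac{\sqrt2}{1-q^{1/4}}\right]^N\le mN^{-N/20}
\]
for large $N$.

Fix a query $\tau$. Let $P_i$ be the probability that it creates a node of depth $J$ whose first $i$ stages all pass. The results of earlier stages are known when a stage begins. Applying Eq.~\eqref{eq:stage} to each possible list of times for stage $i$ therefore gives
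\[
P_i\le0.999P_{i-1}+mN^{-N/20}.
\]
Summing over $\tau$ and using Eq.~\eqref{eq:win}, we obtain
\[
m\,(0.999)^S+Sm^2N^{-N/20}\ge\tfrac17 .
\]
Choose $N=\lfloor\sqrt{T/\ln T}\rfloor$ and $S=\lfloor(T-2)/N\rfloor$. A noiseless qubit wins within $T$ queries, and both $S$ and $N\ln N$ are $\Theta(\sqrt{T\ln T})$. Hence $\ln\Qr(T)=\Omega(\sqrt{T\ln T})$.

\begin{thebibliography}{99}
\bibitem{ACQ} D.~Aharonov, J.~Cotler, and X.-L.~Qi, Quantum algorithmic measurement, Nat. Commun. \textbf{13}, 887 (2022).
\bibitem{CCHL} S.~Chen, J.~Cotler, H.-Y.~Huang, and J.~Li, Exponential separations between learning with and without quantum memory, in \emph{Proc. FOCS 2021}, p.~574.
\bibitem{CZSJ} S.~Chen, S.~Zhou, A.~Seif, and L.~Jiang, Quantum advantages for Pauli channel estimation, Phys. Rev. A \textbf{105}, 032435 (2022).
\bibitem{CG} S.~Chen and W.~Gong, Efficient Pauli channel estimation with logarithmic quantum memory, PRX Quantum \textbf{6}, 020323 (2025).
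\bibitem{Wang} Y.-Z.~Wang, Y.-R.~Xiao, M.-Y.~Li, S.~Wu, and Z.-B.~Chen, Weakly-driven quantum walks for memory-constrained Pauli channel learning, arXiv:2509.07702.
\bibitem{Kannan} I.~Kannan \emph{et al.}, Exponential quantum advantage for learning signals with a single qubit, arXiv:2608.13521.
\bibitem{Vence} R.~Vence-Nogueira, Doubly exponential quantum channel discrimination with one qubit of memory, arXiv:2612.49008.
\bibitem{Loss} M.~Chen \emph{et al.}, Quantum learning survives any memory loss short of total, arXiv:2611.34474.
\bibitem{RBL} D.~Rosset, F.~Buscemi, and Y.-C.~Liang, Resource theory of quantum memories and their faithful verification with minimal assumptions, Phys. Rev. X \textbf{8}, 021033 (2018).
\bibitem{Wiesner} S.~Wiesner, Conjugate coding, SIGACT News \textbf{15}, 78 (1983).
\bibitem{MVW} A.~Molina, T.~Vidick, and J.~Watrous, Optimal counterfeiting attacks and generalizations for Wiesner's quantum money, in \emph{Proc. TQC 2012}, arXiv:1202.4010.
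\bibitem{GISVW} V.~Goyal, Y.~Ishai, A.~Sahai, R.~Venkatesan, and A.~Wadia, Founding cryptography on tamper-proof hardware tokens, in \emph{Proc. TCC 2010}, p.~308.
\bibitem{BGZ} A.~Broadbent, S.~Gharibian, and H.-S.~Zhou, Towards quantum one-time memories from stateless hardware, Quantum \textbf{5}, 429 (2021).
\bibitem{CGLZ} K.-M.~Chung, M.~Georgiou, C.-Y.~Lai, and V.~Zikas, Cryptography with disposable backdoors, Cryptography \textbf{3}, 22 (2019).
\bibitem{Peng} T.~Peng, A.~W.~Harrow, M.~Ozols, and X.~Wu, Simulating large quantum circuits on a small quantum computer, Phys. Rev. Lett. \textbf{125}, 150504 (2020).
\bibitem{Lowe} A.~Lowe \emph{et al.}, Fast quantum circuit cutting with randomized measurements, Quantum \textbf{7}, 934 (2023).
\bibitem{Temme} K.~Temme, S.~Bravyi, and J.~M.~Gambetta, Error mitigation for short-depth quantum circuits, Phys. Rev. Lett. \textbf{119}, 180509 (2017).
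\bibitem{Takagi} R.~Takagi, H.~Tajima, and M.~Gu, Universal sampling lower bounds for quantum error mitigation, Phys. Rev. Lett. \textbf{131}, 210602 (2023).
\bibitem{Quek} Y.~Quek, D.~Stilck Fran\c{c}a, S.~Khatri, J.~J.~Meyer, and J.~Eisert, Exponentially tighter bounds on limitations of quantum error mitigation, Nat. Phys. \textbf{20}, 1648 (2024).
\bibitem{Gour} G.~Gour, Family of concurrence monotones and its applications, Phys. Rev. A \textbf{71}, 012318 (2005).
\bibitem{MK} H.~Maassen and B.~K\"ummerer, Purification of quantum trajectories, IMS Lecture Notes Monogr. Ser. \textbf{48}, 252 (2006).
\bibitem{KL} E.~Knill and R.~Laflamme, Theory of quantum error-correcting codes, Phys. Rev. A \textbf{55}, 900 (1997).
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic Geometry} (Springer, 1998), Sec.~2.6.
\bibitem{KLM} A.~Kent, N.~Linden, and S.~Massar, Optimal entanglement enhancement for mixed states, Phys. Rev. Lett. \textbf{83}, 2656 (1999).
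\bibitem{KK} A.~N.~Korotkov and K.~Keane, Decoherence suppression by quantum measurement reversal, Phys. Rev. A \textbf{81}, 040103(R) (2010).
\end{thebibliography}

\end{document}
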